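# When Can Model Based Methods Be Variance Reduced? Near-optimal rates for finite sums of maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

SAG can be viewed as a model-based method that stores one linear model per term of a finite sum. We ask whether variance reduction survives when the models are non-smooth. We study averages of $n$ terms, each a maximum of $k\ge2$ convex $L$-smooth pieces, where a query linearizes all the pieces of one term. Let $\kappa=LD^2/\varepsilon$, where $D$ bounds the distance to a solution and $\varepsilon$ is the accuracy. We give a SAG type method that uses

$$\tilde{\mathcal O}\big(\sqrt{n\kappa}+n(\kappa\log k)^{1/3}\big)$$

queries, with no dependence on the dimension or on the size of the gradients. We then show that the better of this method and the full batch accelerated method is optimal among all randomized methods, up to powers of $\log(n\kappa)$. This holds for $n\ge2$, $\kappa$ above an absolute constant, $k\ge(n\kappa)^6$ and unrestricted dimension. Consequently, for general convex models with quadratic error, sampling saves at most a logarithmic factor over the $\mathcal O(n\sqrt\kappa)$ queries of the full batch method. All our bounds count queries and not arithmetic.

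**Keywords:** Variance reduction, model-based method, prox-linear method, finite sum minimization, oracle complexity.

## 1. Introduction

We study non-smooth finite sums of the form

$$f^*=\min_{x\in X}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\max_{j=1,\dots,k}f_{ij}(x).\tag{1}$$

Here $X\subseteq\mathbb R^d$ is a known closed convex set, and each *piece* $f_{ij}:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. We are given $x_0\in X$ within distance $D$ of a minimizer $x_*$, and we write $\kappa:=LD^2/\varepsilon$. Examples include truncated losses, exact penalties, max-margin losses, and the worst loss of each data point over a set of perturbations.

Gower, Kunstner and Schmidt [10] observed that SAG is a model-based method, and used this to add truncation and an adaptive step size. They model each $f_i$ by a linear function. Much of the appeal of model-based methods comes from richer models. The natural one for (1) is the *prox-linear* model

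$$m_i(x;q):=\max_j\ \ell_{ij}(x;q),\qquad \ell_{ij}(x;q):=f_{ij}(q)+\langle\nabla f_{ij}(q),x-q\rangle .$$

It is as accurate as the linearization of a smooth function, since

$$0\le f_i(x)-m_i(x;q)\le\tfrac L2\|x-q\|^2.\tag{2}$$

Because of (2), a full batch method solves (1) with $\mathcal O(n\sqrt\kappa)$ queries, exactly as if $f$ were smooth. For smooth sums, variance reduction lowers this to $\tilde{\mathcal O}(n+\sqrt{n\kappa})$. One would therefore expect the same gain for (1).

We show that this expectation is false, and we determine the correct rate. For $n\ge2$, $\kappa$ above an absolute constant and $k\ge(n\kappa)^6$, the query complexity of (1) is

$$\tilde\Theta\Big(\sqrt{n\kappa}+n\min\big\{\sqrt\kappa,\ (\kappa\log k)^{1/3}\big\}\Big).\tag{3}$$

In (3) the tilde hides powers of $\log(n\kappa)$ only. So the full gain of variance reduction is available when $\kappa\ge n^3\log^2k$, and none of it is available when $\log k\ge\sqrt\kappa$.

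### 1.1. Background

**Variance reduction.** For smooth sums, SAG [16], SDCA [17] and MISO [13] keep a table with one entry per term. Accelerated variants [1, 11] use $\tilde{\mathcal O}(n+\sqrt{n\kappa})$ queries, which is optimal up to logarithms [19]. Non-smooth terms are usually handled by smoothing or by primal-dual methods [15, 18]. Their rates grow polynomially with $G/\varepsilon$, where $G$ bounds the gradient norms.

**Model-based methods.** Stochastic model-based methods [2, 7] use one sampled model per step and have the rates of SGD. Full batch prox-linear methods can be accelerated [9, 14]. The variance reduced prox-linear method of [20] treats a different structure, in which the average sits inside the non-smooth function. Piecewise smooth problems with only a subgradient oracle for the whole objective are studied in [12].

**The maximal loss.** The closest work to ours is by Carmon, Jambulapati, Jin and Sidford [5, 6]. They minimize a single maximum of many functions, queried one function at a time. They use the stability of softmax weights in small balls, together with linear approximation and ball acceleration [4]. The exponent $1/3$ already appears in their bounds. Our upper bound borrows these ideas, as well as the damped momentum of [3].

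Their lower bound hides which function attains the maximum. It does not apply here, because one query reveals every piece of a term and each term has weight only $1/n$.

### 1.2. Contributions

**A limit to variance reduction.** Our main result is the lower bound in Theorem 2, which holds for every randomized method when $k\ge(n\kappa)^6$. Where it improves on the smooth lower bound, the hard problems are unconstrained and satisfy $f_i\ge0=f_i(x_*)$. Thus the information used by Polyak step sizes does not help.

**SAG with a table of prox-linear models.** Lemma 1 shows that replacing one softened prox-linear model at a time converges linearly inside a small ball. Accelerating this gives the upper bound in Theorem 1, for every $k\ge2$. Under quadratic growth the resulting rate is linear, even though $f$ is non-smooth.

**General models cannot be variance reduced.** If we only know that the models are convex and satisfy (2), then the complexity is $n\sqrt\kappa$ up to one logarithm. See Corollary 2.

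**What remains open.** For small $k$, such as $k=2$, we do not know whether the term $n\kappa^{1/3}$ is necessary. Our method needs $L$ and either $D$ or the growth constant. Each of its steps solves a convex problem involving the whole table, so it does not have the $\mathcal O(d)$ iteration cost of SAG.

| Method or bound | Queries, up to logarithms | Requires |
|---|---|---|
| Accelerated variance reduction [1] | $n+\sqrt{n\kappa}$ | $k=1$ |
| Softmax smoothing with [1] | $n+\sqrt{n\kappa}+\sqrt{n\log k}\,GD/\varepsilon$ | gradient bound $G$ |
| Full batch prox-linear [9, 14] | $n\sqrt\kappa$ | |
| Theorem 1 | $\sqrt{n\kappa}+n(\kappa\log k)^{1/3}$ | $k\ge2$ |
| Lower bound, Theorem 2 | $\sqrt{n\kappa}+n\min\{\sqrt\kappa,(\kappa\log k)^{1/3}\}$ | $k\ge(n\kappa)^6$ |

Table 1: Query complexity of (1), where $\kappa=LD^2/\varepsilon$.

## 2. Variance Reduction with Prox-Linear Models

### 2.1. Models and Queries

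A *query* is a pair $(i,q)$ with $q\in X$. It returns $f_{ij}(q)$ and $\nabla f_{ij}(q)$ for all $j$. A method knows $X,x_0,n,k,L,D,\varepsilon$, and all other computation is free.

Let $\mathcal T(n,k,\kappa)$ be the smallest number of queries with which a randomized method can guarantee $\mathbb E[f(\hat x)]-f^*\le\varepsilon$ on every problem (1), in every dimension.

For $\tau>0$ let $\operatorname{smax}(v):=\tau\log\sum_je^{v_j/\tau}$. We soften the objective by setting

$$F_i:=\operatorname{smax}(f_{i1},\dots,f_{ik}),\qquad F:=\frac1n\sum_{i=1}^nF_i,\qquad\text{so that}\quad f\le F\le f+\tau\log k.\tag{4}$$

The smoothness constant of $F$ can be arbitrarily large, and we never use it.

### 2.2. SAG with a Table of Models

As in SAG, we remember the last point $q_i$ at which each term was sampled. This memory defines the lower model

$$m(x):=\frac1n\sum_{i=1}^n\operatorname{smax}\big(\ell_{i1}(x;q_i),\dots,\ell_{ik}(x;q_i)\big)\le F(x).\tag{5}$$

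Algorithm 1 alternates between a proximal step on (5) and refreshing one entry of the table. With $k=1$ it is a method of MISO type [13].

> **Algorithm 1:** Table$(y,\lambda,r,\tau,\delta)$
>
> **Init:** $q_i=y$ for all $i$, and $C=\{x\in X:\|x-y\|\le r\}$.
>
> **for** $t=0,1,2,\dots$ **do**
> 1. $u_t=\operatorname{argmin}_{x\in C}\ m(x)+\frac\lambda2\|x-y\|^2$.
> 2. If $n$ divides $t$, compute $F(u_t)$, and **return** $u_t$ and $m$ if $F(u_t)-m(u_t)\le\delta$.
> 3. Sample $i$ uniformly, set $q_i=u_t$, and query $(i,q_i)$.

**Lemma 1** *Let $y\in X$, $\lambda\ge2L/n$ and $2Lr^2\le\tau$. Then Algorithm 1 stops after $\mathcal O(n\log(2+n\tau/\delta))$ queries in expectation.*

The radius $r$ does not depend on the size of the gradients. The softmax weights may change abruptly inside $C$, but the model tracks these changes. Only the linearization errors need to be smaller than $\tau$.

### 2.3. Acceleration

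Let $\hat x$ and $m$ be the output of Algorithm 1. The point $y$ is strictly feasible for the ball constraint, so this constraint has a Lagrange multiplier. Hence there is $\lambda'\ge\lambda$ with

$$\hat x=\operatorname*{argmin}_{x\in X}\ m(x)+\tfrac{\lambda'}2\|x-y\|^2,\qquad\text{and}\quad\lambda'=\lambda\ \text{ unless }\ \|\hat x-y\|=r.\tag{6}$$

Algorithm 2 uses $\lambda'$ to damp the momentum. Here $\Pi_X$ is the projection onto $X$.

> **Algorithm 2:** Halve$(w,\Delta,\rho)$
>
> **Input:** $w\in X$ with $f(w)-f^*\le\Delta$, within distance $\rho$ of a minimizer.
>
> **Settings:** $N=\Big\lceil\max\Big\{\sqrt{\tfrac{2L\rho^2}{n\Delta}},\ \big(\tfrac{16L\rho^2\log k}{\Delta}\big)^{1/3}\Big\}\Big\rceil$, $\ \theta=\tfrac1N$, $\ \lambda=\tfrac{N^2\Delta}{\rho^2}$, $\ r^2=\tfrac{\rho^2}{N^3}$, $\ \tau=\tfrac{\Delta}{8\log k}$, $\ \delta=\tfrac{\Delta}{8N}$.
>
> **Init:** $z=w$.
>
> **repeat** $7N$ **times**
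> 1. $y=(1-\theta)w+\theta z$.
> 2. Get $\hat x$ from Table$(y,\lambda,r,\tau,\delta)$, get $\lambda'$ from (6), and set $\beta=\lambda/\lambda'$.
> 3. $w\leftarrow(1-\beta)w+\beta\hat x$ and $z\leftarrow\Pi_X\big(z-(y-\hat x)/\theta\big)$.
>
> **Output:** the point with the smallest value of $f$ among all the $w$'s, including the input.

**Lemma 2** *The output of Algorithm 2 always satisfies $f(w)-f^*\le\Delta/2$. The expected number of queries is $\mathcal O(nN\log(2+nN))$.*

## 3. Complexity Theorems

Calling Algorithm 2 repeatedly gives our upper bound.

**Theorem 1** *[Upper bound] Let $k\ge2$ and $\kappa=LD^2/\varepsilon\ge2$. There is a method that always returns $x\in X$ with $f(x)-f^*\le\varepsilon$, and whose expected number of queries is*

$$\mathcal O\Big(\big(\sqrt{n\kappa}+n(\kappa\log k)^{1/3}\big)\log(2+n\kappa\log k)\Big).$$

*Suppose instead that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}_Xf)^2$ on $X$, and that $\mu$ and a bound $\Delta_0\ge f(x_0)-f^*$ are known. Then for $\varepsilon<\Delta_0$, with $\kappa_\mu=L/\mu$, the expected number of queries is*

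$$\mathcal O\Big(\big(n+\sqrt{n\kappa_\mu}+n(\kappa_\mu\log k)^{1/3}\big)\log(2+n\kappa_\mu\log k)\,\big\lceil\log_2(\Delta_0/\varepsilon)\big\rceil\Big).$$

The lower bound rests on the following family of problems.

**Proposition 1** *Let $B,R,\Gamma,S$ be positive integers and let $M=BR$. Assume $R\Gamma S\le n/2$ and $2^S\ge4\Gamma M$. Set*

$$K=2048\,nM^4S^2,\qquad\varepsilon_0=\frac{L\Gamma}{20\,nM^2S}.$$

*There is a distribution over problems (1), with $X=\mathbb R^d$, $d\le M\Gamma SK^2$, $x_0=0$, $D=1$, at most $(nK^3)^B$ pieces per term, and $f_i\ge0=f_i(x_*)$, with the following property. Every randomized method that makes at most $nM/8$ queries returns a point with $f(\hat x)\ge\varepsilon_0$ with probability at least $1/2$.*

The solution of these problems encodes $M$ secret keys, which have to be found one after the other. To make this chain long, many terms must bend along the coordinate of the current key. In a smooth sum, a few samples of those terms would give away the next key.

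With maxima, each such term only reveals *which of its pieces* bends. We let this choice be one share of the next key in an additive secret sharing scheme. The affine parts of the pieces add up the shares, and this costs no curvature. As a result, each key takes a constant fraction of a pass over the data.

**Theorem 2** *[Lower bound] There are absolute constants $c,\kappa_0>0$ such that for $n\ge2$, $\kappa\ge\kappa_0$ and $k\ge(n\kappa)^6$,*

$$\mathcal T(n,k,\kappa)\ge c\left(n+\sqrt{n\kappa}+\frac{n\min\{\sqrt\kappa,\ (\kappa\log k)^{1/3}\}}{\log(n\kappa)}\right).$$

**Corollary 1** *[Optimal rate] Under the assumptions of Theorem 2, $\mathcal T(n,k,\kappa)$ is given by (3).*

**Corollary 2** *[General models] Let the $f_i$ be convex, and let a query $(i,q)$ return some convex function $m_i(\cdot\,;q)$ satisfying (2). For $n\ge2$ and $\kappa\ge\kappa_0$, the worst-case randomized query complexity is $\Omega(n\sqrt\kappa/\log(n\kappa))$. A deterministic full batch method needs $\mathcal O(n\sqrt\kappa)$ queries.*

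## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

[2] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.

[3] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. *NeurIPS*, 2022.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

[7] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

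[8] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

[9] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.

[10] R. M. Gower, F. Kunstner, and M. Schmidt. Variance reduced model based methods: New rates and adaptive step sizes. *OPT Workshop*, 2023.

[11] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[12] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

[13] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

[14] Y. Nesterov. *Lectures on Convex Optimization*, Section 2.3. Springer, 2018.

[15] K. Pillutla, V. Roulet, S. M. Kakade, and Z. Harchaoui. A smoother way to train structured prediction models. *NeurIPS*, 2018.

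[16] M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 2017.

[17] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[18] C. Song, S. J. Wright, and J. Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. *ICML*, 2021.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[20] J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 2022.

## Appendix A. Auxiliary Results

If $g:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, then [14]

$$\tfrac1{2L}\|\nabla g(x)-\nabla g(q)\|^2\le g(x)-g(q)-\langle\nabla g(q),x-q\rangle\le\tfrac L2\|x-q\|^2.\tag{7}$$

We also use the known lower bound for smooth sums.

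**Lemma 3 ([19])** *Let $n\ge2$ and let $\kappa=LD^2/\varepsilon$ exceed an absolute constant. In sufficiently high dimension, a randomized method needs $\Omega(n+\sqrt{n\kappa})$ value and gradient queries to minimize an average of $n$ convex $L$-smooth functions over a ball of radius $D$ to expected accuracy $\varepsilon$.*

Pieces may be repeated, so $\mathcal T(n,k,\kappa)$ is non-decreasing in $k$. In particular Lemma 3 applies for every $k$.

## Appendix B. Proofs of the Upper Bounds

### B.1. Proof of Lemma 1

**Proof** Consider the iterations without the stopping test. Let $m^t$ be the model at iteration $t$, let $V_t$ be the optimal value in step 1, and let

$$V_*:=\min_{x\in C}F(x)+\tfrac\lambda2\|x-y\|^2,\qquad g_t:=F(u_t)-m^t(u_t).$$

Since $m^t\le F$ and $u_t\in C$, we have $0\le V_*-V_t\le g_t$.

Fix $t$, write $u=u_t$, and suppose $i$ is sampled. Let $\tilde m_i$ and $\tilde m_i^+$ be the $i$th summand of (5) before and after the refresh. Let $\pi_j\propto\exp(\ell_{ij}(u;q_i)/\tau)$ be the softmax weights before the refresh, and put

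$$b_j:=f_{ij}(u)-\ell_{ij}(u;q_i),\qquad b:=\sum_j\pi_jb_j,\qquad v:=\sum_j\pi_j\big(\nabla f_{ij}(u)-\nabla f_{ij}(q_i)\big).$$

Both $u$ and $q_i$ lie in $C$. So (7) gives $0\le b_j\le2Lr^2\le\tau$, and together with Jensen's inequality it gives $\|v\|^2\le2Lb$. Using $e^s\le1+2s$ on $[0,1]$,

$$F_i(u)-\tilde m_i(u)=\tau\log\sum_j\pi_je^{b_j/\tau}\le\min\{\tau,\,2b\}.\tag{8}$$

Next we bound the gain from the refresh. The gradient of smax at $(\ell_{ij}(u;q_i))_j$ is $\pi$. By convexity of smax, for every $x$,

$$\tilde m_i^+(x)\ge\tilde m_i(u)+\sum_j\pi_j\big(\ell_{ij}(x;u)-\ell_{ij}(u;q_i)\big)=\tilde m_i(u)+\langle\nabla\tilde m_i(u),x-u\rangle+b+\langle v,x-u\rangle.$$

We bound the other summands from below by their tangents at $u$. We also use the optimality condition $\langle\nabla m^t(u)+\lambda(u-y),x-u\rangle\ge0$. For $x\in C$ this gives

$$m^{t+1}(x)+\tfrac\lambda2\|x-y\|^2\ge V_t+\tfrac\lambda2\|x-u\|^2+\frac{b+\langle v,x-u\rangle}n\ge V_t+\frac bn-\frac{\|v\|^2}{2\lambda n^2}\ge V_t+\frac b{2n},$$

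where the last step uses $\lambda\ge2L/n$. Applying (8) and averaging over $i$,

$$\mathbb E[V_{t+1}-V_t\mid\text{past}]\ge\frac{g_t}{4n}\ge\frac{V_*-V_t}{4n}.$$

By (8) we have $g_0\le\tau$, and therefore $\mathbb E[V_*-V_t]\le\tau e^{-t/4n}$. Since $V_{t+1}\le V_*$, the same display gives $\mathbb E[g_t]\le4n\tau e^{-t/4n}$.

By Markov's inequality, the test at $t=sn$ fails with probability at most $\min\{1,4n\tau e^{-s/4}/\delta\}$. The sum of these bounds over $s\ge0$ is $\mathcal O(\log(2+n\tau/\delta))$, and there are $2n$ queries per test. ■

### B.2. One Accelerated Step

**Lemma 4** *Let $F$ be convex, $w,z,\hat x,x_*\in X$, $\theta\in(0,1]$, $\lambda'\ge\lambda>0$ and $\delta\ge0$. Put $y=(1-\theta)w+\theta z$ and $s=y-\hat x$. Suppose that*

$$F(x)\ge F(\hat x)-\delta+\lambda'\langle s,x-\hat x\rangle\qquad\text{for all }x\in X.\tag{9}$$

*Let $w^+,z^+$ be given by step 3 of Algorithm 2 with $\beta=\lambda/\lambda'$. Define $e(x)=F(x)-F(x_*)$ and $\Phi(w,z)=e(w)+\frac{\lambda\theta^2}2\|z-x_*\|^2$. Then*

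$$\Phi(w^+,z^+)\le\Phi(w,z)-\beta\theta\,e(w)-\tfrac\lambda2\|s\|^2+\delta.\tag{10}$$

**Proof** Let $x=(1-\theta)w+\theta x_*\in X$, so that $\theta(z-x_*)=s+\hat x-x$. The projection is non-expansive, so

$$\tfrac{\lambda\theta^2}2\big(\|z^+-x_*\|^2-\|z-x_*\|^2\big)\le-\lambda\theta\langle s,z-x_*\rangle+\tfrac\lambda2\|s\|^2=-\tfrac\lambda2\|s\|^2+\beta\lambda'\langle s,x-\hat x\rangle.$$

By (9) and convexity, $\lambda'\langle s,x-\hat x\rangle\le(1-\theta)e(w)-e(\hat x)+\delta$. Convexity also gives $e(w^+)-e(w)\le\beta(e(\hat x)-e(w))$. Combining these three bounds and using $\beta\le1$ proves (10). ■

### B.3. Proof of Lemma 2

**Proof** The choice of $N$ gives $\lambda\ge2L/n$ and $2Lr^2\le\tau$, and we have $\tau/\delta\le2N$. The query bound now follows from Lemma 1, since evaluating $f(w)$ adds only $n$ queries per step.

Let $x_*$ be a minimizer of $f$ within distance $\rho$ of the input. The optimality condition of (6) gives $m(x)\ge m(\hat x)+\lambda'\langle s,x-\hat x\rangle$ on $X$. Since $F\ge m$ and $m(\hat x)\ge F(\hat x)-\delta$, condition (9) holds.

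By (4), $e(x)$ differs from $f(x)-f^*$ by at most $\Delta/8$. As $\lambda\theta^2=\Delta/\rho^2$, the potential $\Phi$ starts at no more than $13\Delta/8$ and is always at least $-\Delta/8$.

Suppose that every $w$ has $f(w)-f^*>\Delta/2$, so that $e(w)>3\Delta/8$. By (6), each step is in one of two cases.

- If $\beta=1$, then $\beta\theta e(w)>3\Delta/(8N)$.
- Otherwise $\|s\|=r$, and then $\frac\lambda2\|s\|^2=\Delta/(2N)$.

In both cases (10) shows that $\Phi$ drops by more than $\Delta/(4N)$. After $7N$ steps it would be below $-\Delta/8$, which is a contradiction. ■

### B.4. Proof of Theorem 1

**Proof** Replace $X$ by its intersection with the ball of radius $D$ around $x_0$. This does not change $f^*$, and every feasible point is now within distance $\rho=2D$ of $x_*$.

Query all the terms at $x_0$ and let $w$ minimize $\frac1n\sum_im_i(\cdot\,;x_0)$ over $X$. By (2), $f(w)-f^*\le LD^2/2$. Now call Algorithm 2 with $\Delta=LD^2/2,\ LD^2/4,\dots$ for as long as $\Delta>\varepsilon$.

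The ratio $L\rho^2/\Delta$ starts at $8$, doubles with each call, and stays below $4\kappa$. So the values of $N$ sum to $\mathcal O(\sqrt{\kappa/n}+(\kappa\log k)^{1/3})$. Lemma 2 gives the first claim.

Under quadratic growth, keep $X$ and start from $w=x_0$ and $\Delta=\Delta_0$. In each call we may take $\rho^2=2\Delta/\mu$, so that $L\rho^2/\Delta=2\kappa_\mu$. After $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ calls the gap is at most $\varepsilon$. ■

## Appendix C. Proof of Proposition 1

Like earlier lower bounds [5, 8, 19], we use a chain of hidden coordinates, and a flat region that hides those not yet found. The new ingredient is the way consecutive links are joined.

### C.1. The Construction

**A public graph.** The *key nodes* are the source $(0,0)$ and the pairs $(h,a)$ with level $h\in\{1,\dots,M\}$ and $a\in\mathbb Z_K$. For every key node $(h,a)$ with $h<M$, and every *group* $\gamma\in\{1,\dots,\Gamma\}$, we attach a layered graph with *root* $(h,a)$:

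- Layer $0$ consists of the root, at position $0$.
- Each of the layers $1,\dots,S-1$ has $K$ new *private nodes*, one at each position in $\mathbb Z_K$.
- Layer $S$ consists of the key nodes $(h+1,a')$, at positions $a'$.

There is an edge from every node of layer $j-1$ to every node of layer $j$. Such an edge has level $h$ and *role* $(h,\gamma,j)$. Its *label* is the position of its head minus the position of its tail, in $\mathbb Z_K$.

The vector $x$ has one coordinate $x_u$ for each node $u$ other than the source, so $d\le M\Gamma SK^2$. Define

$$p_u(x)=\begin{cases}1&u\text{ the source},\\ \sqrt{2M}\,x_u&u\text{ another key node},\\ \sqrt{2M\Gamma S}\,x_u&u\text{ a private node},\end{cases}\qquad\psi_e=p_{\mathrm{tail}(e)}-p_{\mathrm{head}(e)}-p_{\mathrm{root}(e)}.$$

We split the levels $0,\dots,M-1$ into $B$ *blocks* of $R$ consecutive levels. A block has $R\Gamma S\le n/2$ roles and at most $R\Gamma SK^3\le nK^3/2$ edges.

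**The secrets.** Let $a_0=0$, and let the *keys* $a_1,\dots,a_M$ be independent and uniform in $\mathbb Z_K$. Independently for each $h<M$ and each $\gamma$, draw *shares* $s_{h,\gamma,1},\dots,s_{h,\gamma,S}\in\mathbb Z_K$ uniformly subject to

$$s_{h,\gamma,1}+\dots+s_{h,\gamma,S}=a_{h+1}.$$

For each block, independently of everything else, draw a uniform injection from its roles to $\{1,\dots,n\}$. This gives each role an *owner*. An edge with role $(h,\gamma,j)$ is *marked for $i$* if its root is $(h,a_h)$, its label is $s_{h,\gamma,j}$, and $i$ owns its role.

Starting at the source and following the shares of group $\gamma$ traces a path through $(1,a_1),\dots,(M,a_M)$. We call it the $\gamma$th *true path*. It has $MS$ edges, one for each role of the form $(h,\gamma,j)$, and each is marked for the owner of its role.

**The functions.** Let $\eta=1/(2MS)$, $\xi=1/(16MS)$ and $A=L/(10M^2S)$. Define

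$$\phi(y)=\max_{0\le\alpha\le1}\big(\alpha y-\tfrac\eta2\alpha^2\big).$$

This function vanishes for $y\le0$ and satisfies $y-\eta/2\le\phi(y)\le\max\{y,0\}$. Its derivative takes values in $[0,1]$ and is $1/\eta$-Lipschitz.

Let $\omega$ be the Moreau envelope, with parameter $1$, of the distance to the unit ball. It is convex, non-negative, $1$-Lipschitz and $1$-smooth. It vanishes on the ball and satisfies $\omega(x)\ge\|x\|-3/2$. Set

$$\zeta(x)=\xi\,(2+\omega(x))>\xi\|x\|.$$

The terms of the sum are

$$f_i(x)=AB\xi\,\omega(x)+A\sum_{\text{blocks}}\max\Big\{0,\ \max_{e\text{ in the block}}\big[\psi_e(x)+\mathbf 1_{\{e\text{ marked for }i\}}\,\phi\big(p_{\mathrm{root}(e)}(x)-\zeta(x)\big)\big]\Big\}.\tag{11}$$

A piece of $f_i$ is obtained by choosing, in each block, either $0$ or one edge. So there are at most $(nK^3)^B$ pieces. We list them in an order that does not depend on the secrets.

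### C.2. Properties of the Functions

**Lemma 5** *Every piece of (11) is convex and $L$-smooth. There is a point $x_*$ with $\|x_*\|\le1$ and $f_i(x_*)=0$ for all $i$. Furthermore,*

$$p_{(M,a_M)}(x)\le\zeta(x)\quad\Longrightarrow\quad f(x)\ge\varepsilon_0.\tag{12}$$

**Proof** *Convexity.* Up to an affine function and the factor $A$, a piece equals

$$g=B\xi\omega+\sum_{u\in U}\phi(y_u),\qquad y_u:=p_u-\zeta,$$

where $U$ is a set of at most $B$ distinct key nodes. Each function

$$\xi\omega+\phi(y_u)=\max_{0\le\alpha\le1}\big[\alpha(p_u-2\xi)+(1-\alpha)\xi\omega-\tfrac\eta2\alpha^2\big]$$

is convex, and hence so is $g$.

*Smoothness.* The Jacobian of $x\mapsto(y_u(x))_{u\in U}$ has operator norm at most $\sqrt{2M}+\xi\sqrt B\le2\sqrt M$. We have

$$\nabla g(x)-\nabla g(x')=\Big(B-\sum_u\phi'(y_u(x))\Big)\xi\big(\nabla\omega(x)-\nabla\omega(x')\big)+\sum_u\big(\phi'(y_u(x))-\phi'(y_u(x'))\big)\nabla y_u(x').$$

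So $\nabla g$ is Lipschitz with constant $B\xi+4M/\eta\le10M^2S=L/A$.

*The minimizer.* Define $x_*$ by $p_u(x_*)=1$ at the nodes of the true paths, and $p_u(x_*)=0$ elsewhere. The key nodes contribute $1/2$ to $\|x_*\|^2$, and the private nodes contribute less than $1/2$. Thus $\omega(x_*)=0$. Now consider an edge $e$.

- If its root is not on the true paths, then $e$ is unmarked and its root and tail have value $0$. So $\psi_e(x_*)\le0$.
- If its root is on the true paths, then $\psi_e(x_*)\le1-0-1=0$.
- If moreover $e$ is marked, then its head has value $1$ whenever its tail does. So $\psi_e(x_*)\le-1$, while the $\phi$ term is at most $1$.

It follows that $f_i(x_*)=0$. Clearly $f_i\ge0$.

*The implication (12).* A marked edge $e$ satisfies

$$\psi_e+\phi(p_{\mathrm{root}(e)}-\zeta)\ge p_{\mathrm{tail}(e)}-p_{\mathrm{head}(e)}-\zeta-\eta/2.$$

Distinct roles correspond to distinct pairs (owner, block). For each such pair, we bound the maximum in (11) from below using the edge of a true path with that role. We bound all other maxima from below by $0$. The sums telescope along the $\Gamma$ paths, which gives

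$$f(x)\ge AB\xi\omega(x)+\frac{A\Gamma}n\Big(1-p_{(M,a_M)}(x)-MS\,\zeta(x)-\frac14\Big).$$

If $p_{(M,a_M)}(x)\le\zeta(x)$, the last bracket is at least $\frac34-2MS\zeta(x)=\frac12-2MS\xi\omega(x)$. Since $2\Gamma MS/n\le B$, the terms in $\omega$ have a non-negative sum. Hence $f(x)\ge A\Gamma/(2n)=\varepsilon_0$. ■

### C.3. Each Key Costs a Fraction of a Pass

Fix the random seed of a method that makes at most $nM/8$ queries. We first run it against an *ideal oracle*, which proceeds in stages $h=0,1,\dots,M$.

At the start of stage $h$, the keys $a_0,\dots,a_h$ are public. So are the owners and shares of all roles of level below $h$. On a query $(i,x)$, the oracle does the following.

1. If $i$ owns a role of level $h$, then the owner and share of this role become public. There is at most one such role.
2. It answers using (11), keeping only the marks on edges whose role is public.
3. If all $S$ roles of some group at level $h$ are now public, then stage $h+1$ begins.

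The ideal answers, and hence the method's queries and output, are functions of the public history. The probabilities in the next two lemmas refer to this ideal run.

**Lemma 6** *With probability at least $3/4$, stage $M$ is not reached.*

**Proof** Consider one of the first $\lfloor n/8\rfloor$ queries of a stage $h<M$, and a role of level $h$ that is not yet public. Call an index *free* if it has not been queried in this stage and owns no public role of this block. There are at least $n-n/8-n/2\ge n/4$ free indices.

The owner of the role is free. Moreover, given the public history, the law of the block's injection is invariant under permutations of the free indices. So the query makes this role public with conditional probability at most $4/n$.

Fix a group. There are at most $(n/8)^S$ ways to assign distinct times among these queries to its $S$ roles. Each assignment occurs with probability at most $(4/n)^S$. So the group is completed within these queries with probability at most $2^{-S}$.

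A union bound over groups and levels shows that, with probability at least $1-\Gamma M2^{-S}\ge3/4$, every completed stage takes more than $n/8$ queries. Completing $M$ stages then takes more than $nM/8$ queries. ■

Call a query point or output $x$ *lucky* if $p_{(h,a_h)}(x)\ge\zeta(x)$ for some key $a_h$ that is not public when $x$ is chosen.

**Lemma 7** *With probability at least $3/4$, no point is lucky.*

**Proof** When a point is chosen in stage $h$, every group at level $h$ has a share that is not public. A set of level-$h$ shares that omits one share from every group is uniformly distributed and independent of the keys. The owners are also independent of the keys and shares. Therefore, given the public history, $a_{h+1},\dots,a_M$ are uniform.

If a key node $u$ other than the source has $p_u(x)\ge\zeta(x)$, then $x_u^2>\xi^2\|x\|^2/(2M)$. There are at most $2M/\xi^2=512M^3S^2$ such nodes. So each point is lucky with conditional probability at most $512M^3S^2/K=1/(4nM)$. There are at most $nM/8+1\le nM$ points. ■

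**Proof of Proposition 1** With probability at least $1/2$, the conclusions of Lemmas 6 and 7 both hold. Suppose they do, and consider a query $(i,x)$ in stage $h$.

The ideal answer includes every mark for $i$ at levels up to $h$. Since $x$ is not lucky, the $\phi$ terms of all marks at higher levels vanish in a neighborhood of $x$. So the ideal answer equals the true answer. By induction, the ideal run and the true run coincide.

The key $a_M$ is not public at the end, and the output $\hat x$ is not lucky. By (12), $f(\hat x)\ge\varepsilon_0$. Averaging over the seed and using Lemma 5 completes the proof. ■

## Appendix D. Remaining Proofs

### D.1. Proof of Theorem 2

**Proof** By rescaling, assume $D=1$. Lemma 3 gives the terms $n+\sqrt{n\kappa}$, so it remains to obtain the third term. Let

$$S=\lceil\log_2(4n\kappa)\rceil,\qquad\kappa'=\frac\kappa{200S^2}.$$

If $\kappa'<1$, the third term is $\mathcal O(n)$ and we are done. Otherwise set

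$$B=\min\Big\{\Big\lfloor\frac{\log k}{6\log(n\kappa)}\Big\rfloor,\ \lfloor\sqrt{\kappa'}\rfloor\Big\},\qquad R=\big\lfloor(\kappa'/B^2)^{1/3}\big\rfloor,\qquad H=(\kappa'B)^{1/3}.$$

Both $B$ and $R$ are at least $1$. We have $B^2R^3\le\kappa'$ and $M=BR\ge H/2$. Since $S=\mathcal O(\log(n\kappa))$,

$$H=\Omega\left(\frac{\min\{\sqrt\kappa,\ (\kappa\log k)^{1/3}\}}{\log(n\kappa)}\right).$$

So it suffices to show that $\mathcal T(n,k,\kappa)=\Omega(nH)$.

If $2RS>n$, then $H^2\le\kappa'/R<2S\kappa'/n\le\kappa/n$. In this case $nH\le\sqrt{n\kappa}$ and Lemma 3 suffices.

Otherwise let $\Gamma=\lfloor n/(2RS)\rfloor\ge n/(4RS)$. Then $R\Gamma S\le n/2$. As $M^2\le\kappa'$, we also have $2^S\ge4n\kappa\ge4\Gamma M$ and $K\le n\kappa^2$. So Proposition 1 applies, and the number of pieces is at most

$$(nK^3)^B\le(n\kappa)^{6B}\le k.$$

Every method with at most $nM/8$ queries therefore has, on some problem, expected error at least

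$$\frac{\varepsilon_0}2=\frac{L\Gamma}{40nM^2S}\ge\frac L{160B^2R^3S^2}\ge\frac{200L}{160\kappa}>\varepsilon.$$

Hence $\mathcal T(n,k,\kappa)>nM/8\ge nH/16$. ■

### D.2. Proof of Corollary 2

**Proof** Prox-linear models satisfy (2) and can be computed from our queries. So the lower bound follows from Theorem 2 with any $k\ge\max\{e^{\sqrt\kappa},(n\kappa)^6\}$.

The upper bound is the usual accelerated method, which we derive for completeness. In Algorithm 2 take $N=\lceil\sqrt{L\rho^2/\Delta}\rceil$, so that $\lambda\ge L$. Replace step 2 by $\beta=1$ and

$$\hat x=\operatorname*{argmin}_{x\in X}\ \frac1n\sum_im_i(x;y)+\tfrac\lambda2\|x-y\|^2.$$

By (2), condition (9) holds with $F=f$, $\lambda'=\lambda$ and $\delta=\frac L2\|s\|^2$. So (10) shows that $\Phi$ drops by at least $(f(w)-f^*)/N$ per step. As $0\le\Phi\le3\Delta/2$, the gap is at most $\Delta/2$ within $3N$ steps, each of which uses $2n$ queries. The schedule in Section B.4 then gives $\mathcal O(n\sqrt\kappa)$ queries in total. ■

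### D.3. Proof of Corollary 1

**Proof** The lower bound is Theorem 2. If $\log k\ge\sqrt\kappa$, the upper bound is Corollary 2.

Otherwise, run the method of Theorem 1 with accuracy $\varepsilon/2$, and abort it after twice the bound on its expected number of queries. Repeat this independently up to $\lceil\log_2\kappa\rceil$ times. All runs abort with probability at most $1/\kappa$. In that case return the first point $w$ of Section B.4, whose error is at most $LD^2/2=\kappa\varepsilon/2$. The expected error is then at most $\varepsilon$, and the number of queries is

$$\mathcal O\Big(\big(\sqrt{n\kappa}+n(\kappa\log k)^{1/3}\big)\log^2(n\kappa)\Big).\qquad\blacksquare$$
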